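# A Short Proof of the Properness and Optimality of Haar Parameter Expansion

Claude

*Autonomous unpublished manuscript*

Liu and Wu (1999) considered a group of transformations of the missing data that is unimodular and has a smooth cross-section. They showed that parameter-expanded data augmentation (PX-DA) with the Haar prior is proper, and that it converges no slower than PX-DA with any proper prior on that group. This article gives a short, self-contained proof. The Haar posterior is an ordinary conditional distribution in a probability model where the expansion parameter is drawn given the missing data. One change of variables then shows that the Haar step is proper on almost every orbit and samples from the conditional distribution given the orbit. Optimality, in the sense of the $L^2$ rate of convergence, follows by expanding a square. Competing priors may depend on the parameter of interest and may be degenerate. Unimodularity is not needed, and the cross-section is replaced by a weaker condition that is necessary and sufficient for almost sure properness.

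KEY WORDS: Auxiliary variable; Cutoff function; Data augmentation; Haar measure; Orbit; Rate of convergence; Reparameterization.

## 1. INTRODUCTION

The data augmentation (DA) algorithm of Tanner and Wong (1987) alternates between imputing missing data $z$ and drawing a parameter $\theta$. It is slow when $z$ says too much about $\theta$. Parameter expansion (Liu and Wu 1999; Meng and van Dyk 1999) weakens this dependence by subjecting $z$ to an unknown transformation $\alpha$, for which a prior must be chosen. The main result of Liu and Wu, their theorems 4 and 5, settles the choice when the transformations form a unimodular group with a smooth cross-section. Haar measure then gives a proper algorithm, and no proper prior gives a faster one.

There are two established routes to this result. Liu and Wu pass to position and orbit coordinates, factor the Jacobian of that coordinate change, and appeal to the collapsing theorem of Liu (1994). The second route, developed by Liu and Sabatti (2000), Hobert and Marchev (2008), and Khare and Hobert (2011), needs neither coordinates nor unimodularity. It verifies that the Haar step is reversible and idempotent, and identifies it as the projection onto invariant functions. However, it takes properness as a hypothesis, and the comparison theorem of Hobert and Marchev concerns priors that do not depend on $\theta$.

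In this article we obtain the whole result from one observation. If $\alpha$ is drawn given $z$ from a density of the form $c(\alpha^{-1}z)$, then that density is a function of the transformed data alone. It cancels from Bayes's formula, and what remains is the Haar posterior. This posterior is therefore a conditional distribution of a probability law, and its properness and invariance need no separate calculations.

The ingredients have precedents. The function $c$ is the cutoff function used in integration over quotient spaces (Bourbaki 1963; Crainic and Mestre 2016), and it plays the part of gauge fixing in Faddeev and Popov (1967). Auxiliary distributions on transformations occur in conditional Monte Carlo (Wendel 1957; Lindqvist, Erlemann, and Taraldsen 2020). The agreement of Haar posteriors with conditional pivotal distributions is classical (Fraser 1961; Bondar 1972; see also Taraldsen and Lindqvist 2015). Reading invariance from a joint density is how Liu and Wu treat *proper* priors in their theorem 1. The contribution here is that a cutoff function makes the same easy argument work for the Haar prior.

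Section 2 shows the idea in one dimension. Section 3 defines the algorithms. Section 4 proves properness and optimality. Section 5 illustrates the results with probit regression, and Section 6 compares the proof with the earlier ones.

## 2. A SIMPLE EXAMPLE

Take the model $y\mid\theta,z\sim \mathrm N(\theta+z,1)$, $z\sim\mathrm N(0,D)$ of Liu and Wu, with a flat prior on $\theta$ and joint posterior density $\pi(\theta,z)$. Expand it by translations of $z$. Under a flat prior on the translation $\alpha$, the posterior of $(\theta,\alpha)$ given imputed data $u$ is proportional to $\pi(\theta,u+\alpha)$.

The same posterior arises without an improper prior on $\alpha$. Draw $(\theta,z)\sim\pi$, draw $\alpha\sim\mathrm N(z,1)$, and put $u=z-\alpha$. The density of $(\theta,\alpha,u)$ is proportional to

$$\pi(\theta,u+\alpha)\,e^{-u^2/2},$$

and the second factor disappears on conditioning on $u$. Here $u$ is independent of $\theta$, so the conditional draw of $\theta$ is an exact posterior draw. Running the step from $z$ instead of $u$ merely shifts $\alpha$. Hence the flat-prior algorithm converges in one iteration.

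## 3. PARAMETER EXPANSION BY A GROUP

### 3.1 Notation and Conditions

The observed data are fixed and suppressed. Let $\pi(\theta,z)$ be the joint posterior probability density with respect to $\sigma$-finite measures $d\theta$ and $dz$. We also write $\pi$ for its marginals and conditionals.

Let $\mathcal A$ be a second countable, locally compact group with left Haar measure $H$. A right translate of $H$ is a constant multiple of $H$ (Folland 1995, sec. 2.4). That is, for measurable $F\ge0$,

$$\int F(\alpha\beta)\,H(d\alpha)=\delta(\beta)\int F(\alpha)\,H(d\alpha),\qquad 0<\delta(\beta)<\infty. \tag{1}$$

In the unimodular case $\delta\equiv1$.

*Condition (A).* The group acts measurably on the space $\mathcal Z$ of missing data, by $(\alpha,z)\mapsto\alpha z$. There is a jointly measurable Jacobian $J_\alpha(z)\in(0,\infty)$ such that, for measurable $\varphi\ge0$,

$$\int\varphi(z)\,dz=\int\varphi(\alpha u)J_\alpha(u)\,du,\qquad J_{\alpha\beta}(z)=J_\alpha(\beta z)J_\beta(z). \tag{2}$$

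For the diffeomorphisms $t_\alpha(z)=\alpha z$ of Liu and Wu's condition (a), $J_\alpha$ is the absolute Jacobian determinant. Then (2) consists of the change-of-variables formula and the chain rule.

*Condition (B).* There is a measurable function $c\ge0$ on $\mathcal Z$ such that

$$\int c(\alpha^{-1}z)\,H(d\alpha)=1\quad\text{for $\pi$-almost every } z.$$

The *orbit* of $z$ is $\{\alpha z:\alpha\in\mathcal A\}$. Liu and Wu's condition (c) requires unimodularity and a smooth, unique representation $z=b(z)\,r(z)$, with position $b(z)\in\mathcal A$ and with $r(z)$ in a cross-section of the orbits. It implies Condition (B). Indeed, uniqueness gives $b(\alpha z)=\alpha b(z)$. Take any positive probability density $k$ with respect to $H$, and put $c(z)=k(b(z)^{-1})$. By left invariance,

$$\int c(\alpha^{-1}z)\,H(d\alpha)=\int k(b(z)^{-1}\alpha)\,H(d\alpha)=1. \tag{3}$$

If the cross-section misses a null union of orbits, put $c=0$ there.

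### 3.2 The Two Schemes

Let $\nu(d\alpha\mid\theta)$ be any proper conditional prior, that is, any probability kernel. One PX-DA iteration $\theta\to\theta'$ is as follows.

*Scheme 1:*

1. Draw $z\sim\pi(z\mid\theta)$ and $\alpha\sim\nu(\cdot\mid\theta)$ independently, and put $w=\alpha^{-1}z$.
2. Draw $\theta'$ from the conditional distribution of $\theta$ given $w$, under the joint law that step 1 produces when $\theta\sim\pi$.

A point mass at the identity gives the DA algorithm. A point mass at a function of $\theta$ gives a reparameterization.

For the Haar prior, define

$$g(z)=\iint\pi(\theta,\alpha z)J_\alpha(z)\,d\theta\,H(d\alpha),\qquad S=\{z:0<g(z)<\infty\}.$$

*Scheme 2:*

1. Draw $z\sim\pi(z\mid\theta)$.
2. Draw $(\theta',\alpha)$ from the density $\pi(\theta',\alpha z)J_\alpha(z)/g(z)$ with respect to $d\theta'\,H(d\alpha)$, and put $z'=\alpha z$.

Step 2 is *proper* exactly when $z\in S$. For such $z$, let $Q_z$ be the law of $(\theta',z')$, and let $Q_z\varphi$ be the mean of $\varphi$ under this law. Drawing $\alpha$ first and then $\theta'\sim\pi(\theta\mid z')$ gives the equivalent three-step form, scheme 2.1 of Liu and Wu.

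## 4. THE HAAR PRIOR FOR THE EXPANSION PARAMETER

### 4.1 Properness of the Haar Step

**Lemma 1.** Under Condition (A), $S$ is a union of orbits, and $Q_{\beta z}=Q_z$ for all $z\in S$ and $\beta\in\mathcal A$.

*Proof.* For measurable $\varphi\ge0$, let

$$G_\varphi(z)=\iint\varphi(\theta,\alpha z)\,\pi(\theta,\alpha z)J_\alpha(z)\,d\theta\,H(d\alpha).$$

The chain rule and (1) give

$$J_\beta(z)\,G_\varphi(\beta z)=\delta(\beta)\,G_\varphi(z). \tag{4}$$

Both claims follow, because $g=G_1$ and $Q_z\varphi=G_\varphi(z)/G_1(z)$. ∎

**Theorem 1.** Suppose that Conditions (A) and (B) hold, and let $(\theta,z)\sim\pi$. Then $z\in S$ almost surely, and $Q_z$ is the conditional distribution of $(\theta,z)$ given the orbit of $z$. That is, for measurable $\varphi\geq0$,

$$Q_z\varphi=E\{\varphi(\theta,z)\mid\mathcal O\}\quad\text{a.s.}, \tag{5}$$

where $\mathcal O$ consists of the events $\{z\in B\}$ with $B$ a measurable union of orbits. In particular, $(\theta',z')\sim\pi$.

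*Proof.* Given $(\theta,z)$, draw $\alpha$ from $c(\alpha^{-1}z)H(d\alpha)$, and put $u=\alpha^{-1}z$. Substituting $z=\alpha u$ for each fixed $\alpha$ shows that $(\theta,\alpha,u)$ has the probability density

$$\pi(\theta,\alpha u)\,J_\alpha(u)\,c(u) \tag{6}$$

with respect to $d\theta\,H(d\alpha)\,du$. The marginal density of $u$ is $c(u)g(u)$. A density is almost surely positive and finite at a draw from it, so $u\in S$ almost surely.

On dividing (6) by this marginal, $c(u)$ cancels and leaves the density of step 2 of Scheme 2, run from $u$. Thus the conditional law of $(\theta,z)=(\theta,\alpha u)$ given $u$ is $Q_u$. Because $u$ and $z$ share an orbit, Lemma 1 gives, almost surely, $z\in S$ and

$$Q_z\varphi=Q_u\varphi=E\{\varphi(\theta,z)\mid u\}.$$

The left side is $\mathcal O$-measurable, and every event of $\mathcal O$ is determined by $u$. Conditioning on $\mathcal O$ gives (5). Taking expectations in (5) gives the last claim. ∎

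In cross-section coordinates this is theorem 4 of Liu and Wu.

**Corollary 1.** Assume Condition (A) and Liu and Wu's condition (c), and let $\pi(z)$ be any probability density on $\mathcal Z$. For $z=\beta r$ on $\pi$-almost every orbit, $\pi(\alpha z)J_\alpha(z)H(d\alpha)$ has finite, positive mass. If $\alpha$ is drawn from its normalization, then $\alpha\beta$ follows the conditional law $\pi_r$ of position given orbit, whatever the value of $\beta$. If $z\sim\pi$, then $\alpha z\sim\pi$.

*Proof.* Condition (B) holds by (3). Apply Theorem 1 with a one-point parameter space. Here $\mathcal O$ is generated by $r$, the position of $\alpha z$ is $\alpha\beta$, and $Q_z=Q_r$. ∎

### 4.2 Optimality of the Haar Prior

Let $K_\nu$ and $K_H$ be the operators $h\mapsto E\{h(\theta')\mid\theta\}$ of Schemes 1 and 2 on $L^2(\pi(\theta))$. The *rate of convergence* $\rho(K)$ is the norm of $K$ on the functions with mean 0, and a smaller rate means a faster chain. This is the criterion of Liu and Wu. For a DA algorithm it equals the squared maximal correlation between the parameter and the missing data (Liu, Wong, and Kong 1994).

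**Theorem 2.** Suppose that Conditions (A) and (B) hold, and let $\nu(d\alpha\mid\theta)$ be any proper prior, degenerate or not. Then $K_H$ and $K_\nu$ are self-adjoint, and

$$0\le\langle h,K_Hh\rangle\le\langle h,K_\nu h\rangle\quad\text{for every } h\in L^2(\pi(\theta)).$$

Consequently, $\rho(K_H)\le\rho(K_\nu)$.

*Proof.* Let $\theta\sim\pi$, and generate $z$ and $w$ by step 1 of Scheme 1. Put

$$m=E\{h(\theta)\mid\mathcal O\},\qquad s=E\{h(\theta)\mid w\}.$$

By (5), $K_Hh=E(m\mid\theta)$, and by definition $K_\nu h=E(s\mid\theta)$. For two functions $h_1,h_2$, it follows that

$$\langle h_1,K_Hh_2\rangle=E(m_1m_2),\qquad\langle h_1,K_\nu h_2\rangle=E(s_1s_2).$$

So both operators are self-adjoint and nonnegative. Because $w$ and $z$ share an orbit, $m$ is a function of $w$. Hence $E(sm)=E\{h(\theta)m\}=E(m^2)$, and

$$\langle h,K_\nu h\rangle-\langle h,K_Hh\rangle=E\{(s-m)^2\}\ge0. \tag{7}$$

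The norm of a nonnegative self-adjoint operator is the supremum of its quadratic form over unit vectors. Taking this supremum over $h$ with mean 0 and variance 1 completes the proof. ∎

By (3), Theorem 2 contains theorem 5 of Liu and Wu. It also contains their corollary 2, on priors independent of $\theta$, and their corollary 3, on reparameterizations.

### 4.3 Some Remarks

None of these remarks is used in the proofs above.

*Remark 1.* Liu and Wu write $g(z)<\infty$ without an exceptional set. For a given version of the density, one is unavoidable. Let $\pi(z_1,z_2)\propto\exp\{-z_2^2(1+z_1^2)^2\}$, which is integrable on the plane, and let the group translate $z_1$. Their conditions hold, but $g(z_1,0)=\infty$. Their literal statement is recovered by resetting $\pi$ to 0 for $z\notin S$. By Theorem 1 this leaves the distribution unchanged, and by Lemma 1 it makes $g$ finite everywhere.

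*Remark 2.* Under Condition (A), Condition (B) is also necessary for almost sure properness. Suppose that $\pi(S)=1$, and put $c(z)=\pi(z)/g(z)$ on $S$ and $c=0$ elsewhere. Fix $z\in S$ and let $F(\alpha)=\pi(\alpha z)J_\alpha(z)$. By (4) and $\delta(\alpha^{-1})=1/\delta(\alpha)$,

$$\int c(\alpha^{-1}z)\,H(d\alpha)=\frac1{g(z)}\int F(\alpha^{-1})\,\delta(\alpha)\,H(d\alpha)=\frac1{g(z)}\int F(\alpha)\,H(d\alpha)=1.$$

The middle equality is the inversion formula for Haar measure (Folland 1995, sec. 2.4). Thus Theorems 1 and 2 also apply when properness is assumed outright, as in Hobert and Marchev (2008).

*Remark 3.* Passing from invariance to convergence requires an ergodicity assumption, since for the trivial group Scheme 2 is an arbitrary DA algorithm. It suffices that some version of Scheme 1 converges, in the sense that $K_\nu^nh\to0$ in $L^2$ for all $h$ with mean 0. If such an $h$ satisfies $K_Hh=h$, then (7) gives $\langle h,K_\nu h\rangle\ge\|h\|^2$. As $K_\nu$ is a contraction, $K_\nu h=h$, and so $h=0$. Since $0\le K_H\le I$, the spectral theorem now shows that Scheme 2 converges in the same sense.

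## 5. AN EXAMPLE: PROBIT REGRESSION

Consider probit regression with $n$ observations, design matrix $X$, and a flat prior, and suppose that the posterior is proper. Then $\pi(\theta,z)\propto\exp(-\|z-X\theta\|^2/2)$ on the orthant of $z$ specified by the responses. The positive reals act by scaling, with $H(d\alpha)=d\alpha/\alpha$ and $J_\alpha=\alpha^n$. Condition (B) holds with $c$ the indicator of $\{0\le\log\|z\|\le1\}$.

Let $\hat\theta$ and $\mathrm{RSS}$ be the least squares estimate and the residual sum of squares from regressing $z$ on $X$. Scheme 2 draws $\alpha^2\sim\chi_n^2/\mathrm{RSS}$ and then $\theta'\sim\mathrm N(\alpha\hat\theta,(X^{\mathsf T}X)^{-1})$. By Theorem 1, $\sqrt{\mathrm{RSS}}$ has the $\chi_n$ distribution given the orbit, on which $\hat\theta/\sqrt{\mathrm{RSS}}$ is constant.

To compare Scheme 2 with DA, take $h(\theta)=a^{\mathsf T}\theta$, which is square-integrable because the posterior is log-concave. Then $s=a^{\mathsf T}\hat\theta$ and $m=E(\chi_n)\,s/\sqrt{\mathrm{RSS}}$. By (7), the Haar prior lowers the lag-1 autocovariance by exactly

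$$\operatorname{var}(\chi_n)\,E\{(a^{\mathsf T}\hat\theta)^2/\mathrm{RSS}\}.$$

This agrees with the variance calculation in section 6 of Liu and Wu.

## 6. DISCUSSION

Two parts of the argument are shared with earlier work. Lemma 1 is a standard substitution, noted in remark 4 of Liu and Wu and carried out in lemma 2 of Khare and Hobert (2011). Theorem 2 is the collapsing comparison of Liu et al. (1994) and Liu (1994), written out in full. The insight that the Haar algorithm augments only the orbit belongs to Liu and Wu.

The simplification lies in the step between these two, where the earlier proofs do most of their work. Compared with the proof of Liu and Wu, density (6) removes the differentiation along and across orbits, the factorization of the coordinate Jacobian, and the need for a measure on the cross-section. Compared with the operator proofs, it removes the verification of reversibility and idempotence, and it supplies the properness that they assume. Nor is it necessary to represent the Haar algorithm as a modification of each competitor, as Hobert and Marchev do.

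The comparison in Theorem 2 is among priors on one fixed group, and it is made per iteration. As in the original theorem, the choice of the group and the cost of the Haar draw are separate questions.

## REFERENCES

Bondar, J. V. (1972), "Structural Distributions Without Exact Transitivity," *Annals of Mathematical Statistics*, 43.

Bourbaki, N. (1963), *Intégration*, Chapitres 7–8, Paris: Hermann.

Crainic, M., and Mestre, J. N. (2016), "Measures on Differentiable Stacks," arXiv:1603.01673.

Faddeev, L. D., and Popov, V. N. (1967), "Feynman Diagrams for the Yang–Mills Field," *Physics Letters B*, 25, 29–30.

Folland, G. B. (1995), *A Course in Abstract Harmonic Analysis*, Boca Raton, FL: CRC Press.

Fraser, D. A. S. (1961), "The Fiducial Method and Invariance," *Biometrika*, 48, 261–280.

Hobert, J. P., and Marchev, D. (2008), "A Theoretical Comparison of the Data Augmentation, Marginal Augmentation and PX-DA Algorithms," *The Annals of Statistics*, 36, 532–554.

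Khare, K., and Hobert, J. P. (2011), "A Spectral Analytic Comparison of Trace-Class Data Augmentation Algorithms and Their Sandwich Variants," *The Annals of Statistics*, 39, 2585–2606.

Lindqvist, B. H., Erlemann, R., and Taraldsen, G. (2020), "Conditional Monte Carlo Revisited," arXiv:2010.07065.

Liu, J. S. (1994), "The Collapsed Gibbs Sampler in Bayesian Computations With Applications to a Gene Regulation Problem," *Journal of the American Statistical Association*, 89, 958–966.

Liu, J. S., and Sabatti, C. (2000), "Generalised Gibbs Sampler and Multigrid Monte Carlo for Bayesian Computation," *Biometrika*, 87, 353–369.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

Liu, J. S., and Wu, Y. N. (1999), "Parameter Expansion for Data Augmentation," *Journal of the American Statistical Association*, 94, 1264–1274.

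Meng, X. L., and van Dyk, D. (1999), "Seeking Efficient Data Augmentation Schemes via Conditional and Marginal Augmentation," *Biometrika*, 86, 301–320.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation," *Journal of the American Statistical Association*, 82, 528–540.

Taraldsen, G., and Lindqvist, B. H. (2015), "Fiducial and Posterior Sampling," *Communications in Statistics: Theory and Methods*, 44; arXiv:2006.09975.

Wendel, J. G. (1957), "Groups and Conditional Monte Carlo," *Annals of Mathematical Statistics*, 28, 1048–1052.
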